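\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\smin}{s_{\min}}
\newcommand{\hS}{\widehat{\Sigma}}

\begin{document}

\title{\Large\textbf{Statistical Inference of the Value Function without Ergodicity: A Sharp Memory Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals (CIs) for a policy's value based on a few long trajectories are usually justified by ergodicity, which makes the design matrix stabilize. We show that neither property is needed. The ordinary Wald CI is valid when the system generating the data has too little memory to record its own noise. In a finite Markov decision process, under any time-varying behavior policy with bounded memory, the CI achieves nominal coverage whenever the visit counts diverge. For a time-homogeneous policy with $W$ memory states, it suffices that the counts be of larger order than $W^2$. With a general state space, a bounded transition density, a linear Q-function and $N$ transitions, the CI is valid given any well-conditioned realized design if $W=o(\sqrt N)$. The square-root threshold is sharp: for every $\epsilon>0$, a policy with $\epsilon\sqrt N$ memory states can cause undercoverage. We also show that the sieve CI and the sequential value evaluation CI of Shi, Zhang, Lu and Song remain valid when their ergodicity and eigenvalue conditions are replaced by coverage of the observed sample. The proofs rest on bounds for the variation of bounded martingales, which yield a central limit theorem for Markov chains with no mixing or recurrence condition.
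\end{abstract}

\section{Introduction}
Reinforcement learning studies how an agent should act in an environment that responds to its actions. Before a policy is put to use, one wants a confidence interval (CI) for its value, computed from data collected under some other policy. In mobile health such data often consist of a few long trajectories, so any normal approximation has to come from averaging over time.

\citet{shi2022} developed such an approximation for Markov decision processes (MDPs). They estimate the Q-function by linear sieves and prove that the resulting Wald CI is valid when either the number of trajectories or their length diverges. Their sequential value evaluation (SAVE) method extends the CI to an estimated optimal policy. For long trajectories they assume geometric ergodicity. This is hard to check, and it is a poor description of a patient whose habits change once or twice during a study. In their Section 7.1 they remark that ergodicity is not necessary, and point to stabilization of the design matrix as the condition that matters.

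Stabilization is also the basis of the wider literature, going back to \citet{lai1982}. Analyses of long trajectories obtain it from mixing or minorization \citep{kallus2022,chen2022,wei2025}. The closest result to ours is that of \citet{su2025}, who allow nonstationary, history-dependent behavior policies in finite MDPs. They assume summable mixing coefficients and bounds on expected return times, and deduce that each visit count is asymptotic to its mean. They single out an intermediate, null-recurrent regime as unresolved. When the design stays random, mixed normal limits are known if the normalized design converges in probability \citep[Theorem 3.2]{hall1980}, or if the chain is fixed and has regularly varying return times \citep{karlsen2001,hopfner2003}. In general the Wald CI can fail, as it does under optional stopping \citep{robbins1952} and at a unit root \citep{dickey1979}. The usual remedy is to change the estimator \citep{deshpande2018,hadad2021}.

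This paper asks when the unmodified Wald CI remains valid although the design does not stabilize. To distort the CI, the future design must react to the accumulated noise. The accumulated noise must therefore be stored, either by the behavior policy or in the state of the environment. We determine how much storage this takes.

First, in tabular problems, large visit counts are enough (Theorem \ref{thm:count}). This holds for every time-varying behavior policy with bounded memory on a finite state space, and settles the regime left open by \citet{su2025} for value inference under these policies. It also holds on an arbitrary state space for every time-homogeneous policy whose number of memory states is small relative to the square root of the counts. The counts may grow at different, random and arbitrarily slow rates.

Second, for general state spaces, an upper bound on the transition density can replace ergodicity (Theorem \ref{thm:linear}). The behavior policy may vary with time and have $o(\sqrt N)$ memory states, where $N$ is the number of transitions. Coverage holds given the realized design.

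Third, the same principle applies to sieves of growing dimension, over the whole range of dimensions considered by \citet{shi2022}. Their conditions on the invariant law, on ergodicity and on population eigenvalues can all be removed, both for a fixed policy and for SAVE (Theorems \ref{thm:sieve} and \ref{thm:save}). What remains is a requirement on the observed Gram matrix.

Lastly, the square-root threshold cannot be improved. The CI can fail with $\epsilon\sqrt N$ states, however small $\epsilon$ is (Theorem \ref{thm:sharp}).

On the technical side, we bound the expected total variation of the martingale that forecasts the final design. A general bounded martingale of length $N$ can have variation of order $\sqrt N$ \citep{mertens1977}, and we need $o(\sqrt N)$. Related questions arise in testing with finite memory \citep{hellman1970} and in the coin problem for branching programs \citep{cohen2014,braverman2021}, which suggested our approach. Lemma \ref{lem:cap} adapts to dominated kernels the comparison of spread and second moment that \citet{paterson2009} used for the maximum overhang problem. Lemma \ref{lem:few} concerns martingales with few values at each time, a class studied by \citet{sonin1987}. Its bound does not depend on the length of the martingale, and its induction is in the spirit of pebbling arguments \citep{chung2001}. Lemma \ref{lem:cap} gives a mixed normal limit theorem for triangular arrays of Markov chains (Theorem \ref{thm:clt}), which is not specific to reinforcement learning.

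Section \ref{sec:setup} describes the model. Section \ref{sec:off} treats fixed and estimated target policies. Section \ref{sec:on} discusses on-policy data and proves sharpness, and Section \ref{sec:disc} states the limits of the results. Proofs are in the appendix.

\section{Value functions and behavior policies with memory}\label{sec:setup}
Let $\X$ be a standard Borel state space and $\mathcal A=\{0,\dots,m-1\}$ the action space. When action $a$ is taken in state $x$, the reward and the next state are drawn from a kernel $\mathcal P(\cdot|x,a)$, independently of the past. Fix a discount factor $0\le\gamma<1$. For a stationary target policy $\pi$, let $Q(\pi;x,a)$ be the expected discounted sum of rewards when one starts from $(x,a)$ and then follows $\pi$. For a given reference distribution $\G$, put
\[
V(\pi;x)=\sum_a\pi(a|x)Q(\pi;x,a),\qquad V(\pi;\G)=\int V(\pi;x)\,\G(dx).
\]

The data consist of $n\ge1$ trajectories of nonrandom lengths $T_1,\dots,T_n$. Each starts from its own initial law, independently of the earlier trajectories. We list the $N=\sum_iT_i$ transitions, one trajectory after another, as
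\[
(X_g,A_g,Y_g,X_g'),\qquad g=0,\dots,N-1 .
\]
Thus $X_{g+1}=X_g'$ unless step $g$ ends a trajectory.

The behavior policy has a memory $H_g\in\{1,\dots,W\}$, with $H_0=1$. It draws $A_g$ from a law that depends on $(g,X_g,H_g)$. It then draws $H_{g+1}$ from a law that depends on $(g,H_g,X_g,A_g,Y_g,X'_g)$. The analyst need not know these laws or observe the memory. The dependence on $g$ is unrestricted, so $W=1$ already covers all Markov policies that vary over time and across trajectories. We call the policy \emph{homogeneous} if the memory is reset at the start of each trajectory and the two laws do not change within a trajectory.

The environment can store information too. Its \emph{capacity} $\Gamma\in[1,\infty]$ is the least total mass of a measure that dominates, set by set, the next-state law at every $(x,a)$. On a finite state space $\Gamma\le|\X|$. On $[0,1]^d$, with a transition density bounded by $c$, we have $\Gamma\le c$. A bound on $\Gamma$ gives no control of mixing: a two-state chain has $\Gamma\le2$ however rarely it switches.

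Define the temporal difference error and its conditional variance by
\[
\varepsilon_g=Y_g+\gamma V(\pi;X_g')-Q(\pi;X_g,A_g),\qquad \omega(x,a)=\E(\varepsilon_g^2|X_g=x,A_g=a).
\]
The following condition is assumed throughout.

\smallskip
\noindent(A1) There is a constant $c_0\ge1$ such that $|Y_g|\le c_0$ under every $\mathcal P(\cdot|x,a)$, and $\omega(x,a)\ge c_0^{-1}$ for all $x,a$.
\smallskip

All limits are taken as $N\to\infty$, through $n$, the $T_i$, or both. The MDP, the two policies, the initial laws, $\G$, $W$ and $\Gamma$ may all change with $N$. Only $\gamma$, $m$ and the quantities called constants are fixed. Our results are therefore uniform over the models that satisfy their conditions. We write $Z$ for a standard normal variable independent of everything else, $\|\cdot\|$ for the Euclidean or operator norm, and $\smin$ for the smallest singular value.

\section{Off-policy evaluation}\label{sec:off}
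\subsection{Inference of the value under a fixed policy}
\subsubsection{Method}
We use the estimator of \citet{shi2022} without change. Given a feature vector $\xi(x,a)$, let
\[
U(x)=\sum_a\pi(a|x)\xi(x,a),\quad \xi_g=\xi(X_g,A_g),\quad U_g=U(X_g'),\quad u=\int U\,d\G .
\]
Define
\[
\hS=\frac1N\sum_g\xi_g(\xi_g-\gamma U_g)^\top,\qquad
\widehat\beta=\hS^{-1}\frac1N\sum_g\xi_gY_g,\qquad \widehat V=u^\top\widehat\beta,
\]
\[
\widehat\varepsilon_g=Y_g-(\xi_g-\gamma U_g)^\top\widehat\beta,\qquad
\widehat\sigma^2=\frac1N\sum_g(u^\top\hS^{-1}\xi_g)^2\,\widehat\varepsilon_g^{\,2}.
\]
The Wald CI is $\widehat V\pm z_{\alpha/2}\widehat\sigma/\sqrt N$, where $z_{\alpha/2}$ is the upper $\alpha/2$ quantile of $Z$. Its coverage is governed by
\[
\T=\sqrt N\{\widehat V-V(\pi;\G)\}/\widehat\sigma,
\]
which we set to zero when it is undefined.

\subsubsection{The challenge}
Up to approximation error, $\widehat V-V(\pi;\G)=u^\top\hS^{-1}N^{-1}\sum_g\xi_g\varepsilon_g$. The sum is a martingale, but the factor $\hS^{-1}$ depends on the whole sample. The standard argument replaces $\hS$ by a nonrandom matrix. This is impossible in the following single-trajectory examples.

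\begin{example}[Slow regimes]\label{ex:slow}\normalfont
There are two states, and the system switches between them with probability $1/N$ at each step. The fraction of time spent in each state has a nondegenerate limit law.
\end{example}

\begin{example}[Decaying exploration]\label{ex:decay}\normalfont
There are two states. Action 0 keeps the current state and action 1 switches it. The behavior policy takes action 1 at time $t$ with probability $1/(t+2)$. All four state-action pairs are visited infinitely often. Although the model is fixed, the fraction of time in each state again has a nondegenerate limit law \citep{englander2018}.
\end{example}

\begin{example}[Null recurrence]\label{ex:queue}\normalfont
The behavior policy admits jobs to a queue at random, at a rate that makes the queue critically loaded. The target policy refuses jobs above a fixed queue length. The relevant visit counts are random multiples of $\sqrt N$.
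\end{example}

\subsubsection{Theory}
We begin with the tabular case.

\smallskip
\noindent(A2) Started from $\G$, the policy $\pi$ visits only $k$ pairs $(x_1,a_1),\dots,(x_k,a_k)$, where $k$ is a constant. The expected discounted number of visits $\mu_j$ to each pair is at least $c_0^{-1}$. The features are the indicators of these pairs.
\smallskip

The behavior policy is free to leave this set of pairs. Let $N_j$ be the number of its visits to $(x_j,a_j)$.

\begin{theorem}[large counts suffice]\label{thm:count}
Assume A1 and A2, and that $\min_jN_j/W^2\to\infty$ in probability. Suppose that either
\begin{itemize}
\item[(a)] the behavior policy is homogeneous, or
\item[(b)] $|\X|$ and $W$ are bounded.
\end{itemize}
Then $\T\stackrel{d}{\to}N(0,1)$.
\end{theorem}

Part (b) covers Example \ref{ex:decay}. Part (a) covers Example \ref{ex:queue}, and more generally every recurrent behavior chain that reaches the $k$ pairs, whatever the tails of its return times.

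We next allow general features. In Example \ref{ex:slow} one state may never be observed, so a statement about coverage has to take the realized design into account. Call $\chi$ a \emph{design weight} if it is a $[0,1]$-valued function of a square matrix, is Lipschitz in operator norm with a fixed constant, and vanishes on matrices with $\smin<\kappa$, for some constant $\kappa>0$. We say that the CI is \emph{valid given the design} if, for every design weight,
\begin{equation}\label{eq:valid}
\sup_z\Big|\E\big[\chi(\hS)\{\I(\T\le z)-\Pr(Z\le z)\}\big]\Big|\to0 .
\end{equation}
Coverage is then nominal among the samples whose design falls in any smoothly delimited, well-conditioned region of nonvanishing probability. Taking $\chi=\min\{1,(\smin/\kappa-1)_+\}$ and letting $\kappa\downarrow0$ shows that \eqref{eq:valid} implies
\begin{equation}\label{eq:uncond}
\T\stackrel{d}{\to}N(0,1)\qquad\text{whenever }1/\smin(\hS)=O_p(1).
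\end{equation}

\begin{theorem}[linear Q-functions]\label{thm:linear}
Assume A1. Suppose that $\xi$ has constant dimension, $\|\xi\|\le c_0$, $u\ne0$, and $Q(\pi;\cdot,\cdot)=\xi^\top\beta$ for some $\beta$. If
\[
W\Gamma=o(\sqrt N),
\]
then the CI is valid given the design.
\end{theorem}

Now consider the nonparametric setting of \citet{shi2022}. Let $\X=[0,1]^d$ with $d$ constant. Let $\Lambda(p,c)$ be the H\"older ball of smoothness $p$ and radius $c$. Let $\Phi_L$ be a normalized tensor-product B-spline or wavelet basis of dimension $L$ and order greater than $p$, and let $\xi(x,a)$ stack the vectors $\Phi_L(x)\I(a=a')$, $a'\in\mathcal A$.

\smallskip
\noindent(A3) There are constants $p,c$ such that the mean reward $r(\cdot,a)$ and the transition density $q(x'|\cdot,a)$ belong to $\Lambda(p,c)$ for all $x',a$. Each initial law has either a common density $\nu_0\le c$ or a density $q(\cdot|x,a)$ for some $(x,a)$.

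\smallskip
\noindent(A4) There are stationary policies $b^{(1)},\dots,b^{(R)}$, with $R$ constant, such that $A_g$ is drawn from $b^{(r_g)}(\cdot|X_g)$. The index $r_g$ is a function of $(g,X_{g-1},A_{g-1},H_{g-1})$, and $r_0$ is nonrandom.
\smallskip

Every stationary behavior policy satisfies A4 with $R=W=1$. Write $\widehat G=N^{-1}\sum_g\xi_g\xi_g^\top$ for the Gram matrix.

\begin{theorem}[sieves]\label{thm:sieve}
Assume A1, A3 and A4. Suppose that
\[
L=o(\sqrt N/\log N),\qquad L^{2p/d}\gg N\Big\{1+\Big\|\int\Phi_L\,d\G\Big\|^{-2}\Big\},\qquad WL^{3/4}=o(\sqrt N).
\]
Then the CI is valid given the design. Moreover, $\smin(\hS)\ge c'\smin(\widehat G)-o_p(1)$ for a constant $c'>0$.
\end{theorem}

The first two conditions on $L$ are those of Theorem 1 in \citet{shi2022}, and the third is automatic when $W$ is bounded. The reference distribution may be a point mass. By the last assertion and \eqref{eq:uncond}, the only requirement on the design is that the observed sample cover the state-action space, in the sense that $1/\smin(\widehat G)=O_p(1)$. The last assertion is a sample version of the well-posedness result of \citet{chen2022}.

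Theorems \ref{thm:linear} and \ref{thm:sieve} rest on the following limit theorem.

\begin{theorem}[mixed normality without ergodicity]\label{thm:clt}
For each $N$, let $(\F_t)_{-1\le t\le N}$ be a filtration with $\F_{-1}$ trivial. Let $(S_t)_{0\le t\le N}$, and $\zeta_t\in\mathbb R$, $D_t\in[0,1]^l$ for $1\le t\le N$, be adapted, where $l$ is a constant. Suppose that for $1\le t\le N$:
\begin{itemize}
\item[(i)] the law of $(S_t,\zeta_t,D_t)$ given $\F_{t-1}$ depends only on $t$ and $S_{t-1}$;
\item[(ii)] the law of $S_t$ given $\F_{t-1}$ is bounded by a nonrandom measure of mass at most $\Gamma_N$;
\item[(iii)] $\E(\zeta_t|\F_{t-1})=0$, $\E\zeta_t^2\le C$ and $\E(\zeta_t^4|\F_{t-2})\le B_N^4$, where $C$ is a constant and $B_N\ge1$.
\end{itemize}
Put $M=N^{-1/2}\sum_t\zeta_t$, $[M]=N^{-1}\sum_t\zeta_t^2$ and $D=N^{-1}\sum_tD_t$. If $\Gamma_NB_N^3=o(\sqrt N)$, then for every bounded continuous $f$,
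\[
\E f(M,[M],D)-\E f([M]^{1/2}Z,[M],D)\to0 .
\]
\end{theorem}

No convergence of $[M]$ or $D$ is assumed.

\subsection{Inference of the value under an (estimated) optimal policy}
SAVE divides the data into a constant number $K\ge2$ of ordered blocks. For $k\ge2$, let $\mathcal H_k$ be the information available before block $k$. It includes all earlier blocks and increases with $k$. Let $\widehat\pi_k$ be a policy computed from $\mathcal H_k$. Apply the method above to $\widehat\pi_k$ and the $N^{(k)}$ transitions of block $k$, to obtain $\widehat V_k$, $\widehat G_k$ and the standard error $\mathrm{se}_k=\widehat\sigma_k/\sqrt{N^{(k)}}$. The SAVE estimator and its standard error are
\[
\widetilde V=\frac{\sum_{k=2}^K\widehat V_k/\mathrm{se}_k}{\sum_{k=2}^K1/\mathrm{se}_k},\qquad
\widetilde{\mathrm{se}}=\frac{\sqrt{K-1}}{\sum_{k=2}^K1/\mathrm{se}_k}.
\]
This weighting goes back to \citet{luedtke2016}.

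\begin{theorem}\label{thm:save}
Suppose that, given $\mathcal H_k$, each block $k\ge2$ satisfies the conditions of Theorem \ref{thm:sieve} with target $\widehat\pi_k$, with nonrandom $N^{(k)}$, $L$, $W$ and constants. Suppose that $1/\smin(\widehat G_k)=O_p(1)$ and that, for some policy $\pi^*$,
\[
\sqrt{N^{(k)}}\{V(\widehat\pi_k;\G)-V(\pi^*;\G)\}=o_p\Big(\Big\|\int\Phi_L\,d\G\Big\|\Big),\qquad k=2,\dots,K.
\]
Then $\{\widetilde V-V(\pi^*;\G)\}/\widetilde{\mathrm{se}}\stackrel{d}{\to}N(0,1)$.
\end{theorem}

The displayed condition is implied by the value convergence condition of \citet{shi2022}, and $\pi^*$ may be one of many optimal policies. Under a stationary behavior policy their blocks have the required form once each block skips the first transition of every continued trajectory. The skipped state and action are placed in $\mathcal H_k$, and the next state then has an initial law allowed by A3.

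\section{Extensions to on-policy evaluation and sharpness}\label{sec:on}
A behavior policy with memory can react to the rewards it receives, so Theorems \ref{thm:count}--\ref{thm:sieve} already allow on-policy adaptation at every step. Theorem \ref{thm:save} allows more at block boundaries: the behavior policy of block $k$ may be any function of $\mathcal H_k$. It therefore covers batched $\epsilon$-greedy data collection without the uniform ergodicity assumed in Theorem 6 of \citet{shi2022}.

The next result shows that adaptation at every step cannot be pushed further.

\begin{theorem}[the threshold is sharp]\label{thm:sharp}
For every $\epsilon>0$ there are a level $\alpha\in(0,1)$ and a sequence of single-trajectory models for which
\[
\limsup_{N\to\infty}\Pr(|\T|\le z_{\alpha/2})<1-\alpha,
\]
although $\smin(\hS)\ge(1-\gamma)/3$ with probability tending to one. The models can be chosen in either of two ways.
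\begin{itemize}
\item[(a)] $\Gamma=1$ and $W\le\epsilon\sqrt N$. The behavior policy is homogeneous, A2 holds with $k=1$, and $\Pr(N_1\ge N/3)\to1$.
\item[(b)] $W=1$ and $\Gamma\le\epsilon\sqrt N$. The behavior policy is stationary.
\end{itemize}
In both cases all conditions of Theorem \ref{thm:linear} other than $W\Gamma=o(\sqrt N)$ hold.
\end{theorem}

Thus a memory budget guarantees the conclusion of Theorem \ref{thm:linear} if and only if it is $o(\sqrt N)$, whether the memory belongs to the agent or to the environment. Likewise, the condition $\min_jN_j/W^2\to\infty$ in Theorem \ref{thm:count}(a) cannot be replaced by any constant lower bound. Ignoring lower-order terms, it takes $\frac12\log_2N$ bits to break the Wald CI.

\section{Discussion}\label{sec:disc}
\subsection{Comparison with stability and reweighting}
Small memory and a stable design are separate reasons for validity, and neither implies the other. Examples \ref{ex:slow}--\ref{ex:queue} use memoryless policies and have unstable designs. Upper confidence bound algorithms use a large memory but produce stable designs \citep{khamaru2024}, and the policies of \citet{su2025} may also have unbounded memory. When both properties fail, reweighting remains the natural remedy.

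\subsection{Limits of the results}
We assume that the reward and the next state are jointly Markov. \citet{shi2022} restrict only the conditional mean of the reward given the past, which would let the reward variance act as an unlimited memory. Our theorems are uniform limit statements and give no useful rate. The number of relevant pairs in Theorem \ref{thm:count} is fixed. We prove sharpness for Theorems \ref{thm:count}(a) and \ref{thm:linear}, but have not determined the fastest admissible growth of $W$ in Theorems \ref{thm:count}(b) and \ref{thm:sieve}.

\appendix
\section{Technical proofs}
The letter $C$ denotes a constant that may change from line to line, and wpa1 means with probability approaching one. For a process $F$, write $\Delta F_t=F_t-F_{t-1}$. In the MDP, let $S_g=(X_g,A_g,H_g)$ for $g<N$, and let $S_N$ be constant. Let $\F_g$ be generated by $S_0,\dots,S_g$ and $(Y_l,X_l')_{l<g}$, and let $\F_{-1}$ be trivial. The law of $(Y_g,X'_g,S_{g+1})$ given $\F_g$ depends only on $g$ and $S_g$.

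\subsection{A sketch of the proofs}
Let $F_t$ be the conditional probability, at time $t$, of an event that describes the final design coarsely. Its covariance with a smooth function of the normalized noise is of order at most $N^{-1/2}\sum_t\E|\Delta F_t|$. After a randomization, the event is determined by a few small counters, so $F_t$ is a function of a slightly enlarged state. The two lemmas below show that such a martingale has small variation. For homogeneous policies a monotonicity argument takes their place. The design and the noise are then asymptotically independent, and the random weights in $\T$ can be treated as fixed.

\begin{lemma}\label{lem:cap}
Let $(S_t)_{0\le t\le N}$ be a Markov chain whose transition laws at time $t$ are all bounded by one measure $\nu_t$ of mass at most $\Gamma$. Let $F_t=f_t(S_t)$ be a $[0,1]$-valued martingale. Then
\[
\sum_{t=1}^N\E\Big[\big\{\E(|\Delta F_t|^{4/3}\,|\,S_{t-1})\big\}^{3/4}\Big]\le10(\Gamma N)^{1/3}.
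\]
\end{lemma}

\begin{lemma}\label{lem:few}
For each integer $k\ge1$ there is $\theta_k>0$ with the following property. If $(F_t)_{0\le t\le N}$ is a $[0,1]$-valued martingale and each $F_t$ takes at most $k$ values, then, whatever $N$ is,
\[
\sum_{t=1}^N\E\{|\Delta F_t|\min(|\Delta F_t|,\eta)\}\le2\eta^{\theta_k},\qquad0<\eta\le1 .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:cap}}
Fix $t$, and let $\mu$ be the law of $S_{t-1}$. Let $F^s$ have the law of $F_t$ given $S_{t-1}=s$. Put $e(s)=\E|F^s-\E F^s|$ and $v(s)=\mathrm{Var}(F^s)$, so that $e^2\le v$.

\textit{Step 1: grouping the states.} Let $\bar\nu$ be the image of $\nu_t$ under $f_t$. For integers $1\le j\le2\bar\nu([0,1])$, let $z_j=\inf\{y:\bar\nu([0,y])\ge j/2\}$. Every closed interval of $\bar\nu$-mass at least $1/2$ contains some $z_j$. The closed interquartile interval of $F^s$ has probability at least $1/2$, and hence $\bar\nu$-mass at least $1/2$. So for each $s$ there is a first $j$ with
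\[
\Pr(F^s\le z_j)\ge1/4,\qquad\Pr(F^s\ge z_j)\ge1/4 .
\]
Group the states according to this $j$ and to whether $\E(F^s-z_j)_+\ge\E(F^s-z_j)_-$. There are at most $4\Gamma$ groups.

Let $s,s'$ be in one group, and take $F^s,F^{s'}$ independent. Suppose that the positive part is the larger one; the other case is symmetric. Since $e(s)\le2\E|F^s-z_j|\le4\E(F^s-z_j)_+$,
\[
\E(F^s-F^{s'})_+\ge\E(F^s-z_j)_+\Pr(F^{s'}\le z_j)\ge e(s)/16 .
\]
The same holds with $s$ and $s'$ exchanged. The identity $\E|Y|-|\E Y|=2\min(\E Y_+,\E Y_-)$ gives
\begin{equation}\label{eq:gini}
\E|F^s-F^{s'}|-|\E F^s-\E F^{s'}|\ge\min\{e(s),e(s')\}/8 .
\end{equation}
For states in different groups the left side is still nonnegative.

\textit{Step 2: two telescoping sums.} For a group $E$ at time $t$, put
\[
G_E=\iint_{E\times E}\min\{e(s),e(s')\}\,\mu(ds)\mu(ds'),\qquad V_E=\int_Ev\,d\mu .
\]
Let $F'$ be an independent copy of $F$. Integrating \eqref{eq:gini} shows that the sum of $G_E$ over the groups at time $t$ is at most $8(\E|F_t-F_t'|-\E|F_{t-1}-F'_{t-1}|)$. The sum of $V_E$ equals $\E F_t^2-\E F_{t-1}^2$. Summing over all times and groups,
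\begin{equation}\label{eq:budget}
\sum G_E\le8,\qquad\sum V_E\le1 .
\end{equation}

\textit{Step 3: interpolation.} For $y>0$ we have $\mu(E\cap\{e>y\})\le\min\{(G_E/y)^{1/2},V_E/y^2\}$. If $G_E=0$, the group contributes nothing. Otherwise, splitting the integral at $y=V_E^{2/3}G_E^{-1/3}$ gives
\[
\int_Ee^{2/3}d\mu=\frac23\int_0^\infty y^{-1/3}\mu(E\cap\{e>y\})\,dy\le\frac92G_E^{4/9}V_E^{1/9}.
\]
The $L^{4/3}$ norm of $F^s-\E F^s$ is at most $e(s)^{1/2}v(s)^{1/4}$. By H\"older's inequality,
\[
\int_Ee^{1/2}v^{1/4}d\mu\le\Big(\int_Ee^{2/3}d\mu\Big)^{3/4}V_E^{1/4}\le(9/2)^{3/4}(G_EV_E)^{1/3}.
\]
There are at most $4\Gamma N$ groups in all. By \eqref{eq:budget} and H\"older's inequality again, the sum over them is at most $(9/2)^{3/4}(32\Gamma N)^{1/3}\le10(\Gamma N)^{1/3}$.

\subsection{Proof of Lemma \ref{lem:few}}
We use the natural filtration of $F$. For a martingale $G$, write $b_G(r)=\sum_t\E\{|\Delta G_t|\I(|\Delta G_t|\ge r)\}$.

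\textit{Step 1: moving far requires large jumps.} We prove the following claim by induction on $k\ge0$. Let $(G_t)_{0\le t\le N}$ be a finitely valued martingale with $G_0=0$, and let $\tau$ be its exit time from $(-1,1)$. Call the values taken with positive probability by $G_t$ on $\{\tau>t\}$ the live values at time $t$. If there are at most $k$ live values at each time $0<t<N$, then
\begin{equation}\label{eq:exit}
\Pr(\tau\le N)\le32^k\,b_G(8^{-k}).
\end{equation}

If $k=0$, exit can occur only at time 1, and $\Pr(|\Delta G_1|\ge1)\le b_G(1)$.

Assume the claim for $k$, and suppose there are at most $k+1$ live values. Put $b=b_G(8^{-k-1})$. We may assume $b\le1/8$, since otherwise the bound exceeds one. Call a time $t<N$ concentrated if any two live values at that time differ by less than $1/4$. Let $0=t_0<\dots<t_J$ be the concentrated times with $\Pr(\tau\le t)\le1/4$. Let $t_{J+1}$ be the next concentrated time, or $N$ if there is none. No time strictly between $t_j$ and $t_{j+1}$ is concentrated.

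For $j\le J$, optional stopping gives
\[
|\E(G_{t_j};\tau>t_j)|=|\E(G_\tau;\tau\le t_j)|\le\frac98\cdot\frac14+b\le\frac{13}{32}.
\]
Hence $|\E(G_{t_j}|\tau>t_j)|\le13/24$, and every live value $z$ at time $t_j$ satisfies $|z|\le13/24+1/4<7/8$. To exit during $(t_j,t_{j+1}]$, the martingale must leave the interval $(z-1/8,z+1/8)\subset(-1,1)$, where $z=G_{t_j}$. At a time that is not concentrated, this interval contains at most $k$ live values. Apply the induction hypothesis to $8(G_t-z)$, $t_j\le t\le t_{j+1}$, conditionally on the past at $t_j$. Summing over $j$ yields
\[
\Pr(\tau\le t_{J+1})\le8\cdot32^kb .
\]
Either $t_{J+1}=N$, or the left side exceeds $1/4$. In both cases $\Pr(\tau\le N)\le4\Pr(\tau\le t_{J+1})\le32^{k+1}b$. This proves \eqref{eq:exit}.

\textit{Step 2: comparing small and large jumps.} Fix $r>0$, and put $R=8^kr$ and $b=b_F$. Cut the path of $F$ into passages, where a passage is completed when $F$ is first at distance at least $R$ from its value at the start of the passage. The last passage may be incomplete. Let $n_R$ be the number of completed passages. Applying \eqref{eq:exit} conditionally to each passage, rescaled by $R$ and stopped at its end, gives $\E n_R\le32^kb(r)/R$.

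Let $\varphi(x)=x^2$ for $|x|\le2R$, and $\varphi(x)=4R|x|-4R^2$ otherwise. Let $G_t$ be the displacement since the start of a passage. During the passage, convexity gives
\[
\varphi(G_t)-\varphi(G_{t-1})-\varphi'(G_{t-1})\Delta F_t\ge(\Delta F_t)^2\I(|\Delta F_t|<r).
\]
At its last time $t$, we have $\varphi(G_t)\le4R|G_t|\le8R^2+4R|\Delta F_t|\I(|\Delta F_t|\ge r)$. Take expectations and sum over passages. With $A=12\cdot256^k$,
\begin{equation}\label{eq:hole}
\sum_t\E\{(\Delta F_t)^2\I(|\Delta F_t|<r)\}\le8R^2(1+\E n_R)+4Rb(r)\le A\{r^2+rb(r)\}.
\end{equation}

\textit{Step 3: iterating over scales.} The quantity to be bounded is $\psi(\eta)$, where $\psi(r)=\int_0^rb(s)\,ds$. It equals the left side of \eqref{eq:hole} plus $rb(r)$. Hence $\psi(r)\le Ar^2+(A+1)r\psi'(r)$ for almost every $r$. With $\theta_k=1/(A+1)$, this gives
\[
\{r^{-\theta_k}\psi(r)\}'\ge-\theta_kAr^{1-\theta_k}\ge-1,\qquad0<r\le1 .
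\]
Integrating from $\eta$ to 1 and using $\psi(1)=\sum_t\E(\Delta F_t)^2\le1$ proves the lemma.

\subsection{Proof of Theorem \ref{thm:count}}
We use the stack construction of \citet{billingsley1961}. For each $j\le k$, draw in advance an infinite i.i.d.\ stack of outcomes from $\mathcal P(\cdot|x_j,a_j)$, and let the $l$th visit to $(x_j,a_j)$ read the $l$th entry. Put $\omega_j=\omega(x_j,a_j)$. Let $e_{j,l}$ be the temporal difference error of that entry divided by $\omega_j^{1/2}$, and let $\Xi_j(y)=\sum_{l\le y}e_{j,l}$. The $e_{j,l}$ are independent and uniformly bounded, with mean zero and variance one.

Attach to each entry an independent unit-rate Poisson process on $(0,\infty)$, revealed when the entry is read. Fix an integer $\ell\ge1$. Let $\vartheta_j$ be the $\ell$th smallest of all points attached to the $N_j$ entries read from stack $j$. Put $\widetilde N_j=\ell/\vartheta_j$, or $0$ if $N_j=0$. Given data with $N_j>0$, the variable $\ell N_j/\widetilde N_j$ has the Gamma$(\ell,1)$ law, so $\widetilde N_j/N_j$ is close to one for large $\ell$. A \emph{box} is an event $\bigcap_j\{y_j'\le\widetilde N_j<y''_j\}$ with $0\le y_j'<y_j''\le\infty$. The following lemma is proved in the next subsection.

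\begin{lemma}\label{lem:cov}
Assume (a) or (b) of Theorem \ref{thm:count}. Let $J\subseteq\{1,\dots,k\}$, and let $y_j\ge1$ for $j\in J$. Let $\Psi$ be a function of $\{e_{j,l}:j\in J,\ l\le2y_j\}$ that changes by at most $y_j^{-1/2}$ when one entry of stack $j$ is changed. There are constants $C_\ell,c_\ell>0$, not depending on $N$, $\Psi$ or the $y_j$, such that for every box $E$,
\[
|\cov(\I_E,\Psi)|\le C_\ell\sum_{j\in J}(W^2/y_j)^{c_\ell}.
\]
\end{lemma}

Let $Z_j=\Xi_j(N_j)/\sqrt{N_j}$ and $w_j=\mu_j\omega_j^{1/2}$. Let $a$ be the unit vector proportional to $(w_j/\sqrt{N_j})_{j\le k}$. In Steps 1--3 we show that $Z_j=O_p(1)$ and that $\T_0=\sum_ja_jZ_j$ is asymptotically standard normal.

\textit{Step 1: rounding the counts.} Choose a nonrandom $y_0$ with $y_0/W^2\to\infty$ and $\Pr(\min_jN_j\ge2y_0)\to1$. Fix $0<\delta<1/10$, and put $y_r=y_0(1+\delta)^r$ for integer $r$. Define $r_j$ by $y_{r_j}\le\widetilde N_j<y_{r_j+1}$, with $r_j=-\infty$ if $N_j=0$. For $\ell$ large enough, depending only on $\delta$ and $k$, the event
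\[
\mathcal G=\{r_j\ge0\text{ and }|N_j/y_{r_j}-1|\le3\delta\text{ for all }j\}
\]
has probability at least $1-\delta-o(1)$. Also
\begin{equation}\label{eq:geo}
\sum_{r\ge0}(W^2/y_r)^{c_\ell}\to0 .
\end{equation}
For $r\ge0$, let
\[
Z_{j,r}=\Xi_j(y_r)/\sqrt{y_r},\qquad O_{j,r}=\max_{l:\,|l/y_r-1|\le3\delta}|\Xi_j(l)/\sqrt l-Z_{j,r}| .
\]
Then $\E|Z_{j,r}|\le1$, and Doob's maximal inequality gives $\E O_{j,r}\le C\sqrt\delta$ once $y_0\ge1/\delta$. After division by a constant, both $|Z_{j,r}|$ and $O_{j,r}$ satisfy the hypothesis of Lemma \ref{lem:cov}. Apply the lemma with the box $\{r_j=r\}$, sum over $r\ge0$ and use \eqref{eq:geo}. This gives
\begin{equation}\label{eq:ansc}
\E(\I_{\mathcal G}|Z_{j,r_j}|)\le1+o(1),\qquad
\E(\I_{\mathcal G}|Z_j-Z_{j,r_j}|)\le\E(\I_{\mathcal G}O_{j,r_j})\le C\sqrt\delta+o(1),
\end{equation}
where $C$ does not depend on $\delta$. In particular, $Z_j=O_p(1)$.

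\textit{Step 2: discarding negligible weights.} On $\{\min_jr_j\ge0\}$, define
\[
J=\Big\{j:\ w_j^2/y_{r_j}\ge\delta\max_iw_i^2/y_{r_i}\Big\}.
\]
Let $\widetilde a$ be the unit vector proportional to $(\I(j\in J)w_j/\sqrt{y_{r_j}})_{j\le k}$, and put $\T_1=\sum_j\widetilde a_jZ_{j,r_j}$. On $\mathcal G$ we have $\|a-\widetilde a\|\le C\sqrt\delta$. By \eqref{eq:ansc},
\begin{equation}\label{eq:T01}
\E(\I_{\mathcal G}|\T_0-\T_1|)\le C\sqrt\delta+o(1).
\end{equation}

\textit{Step 3: decoupling.} Call $\varpi=(J,(r_j)_{j\in J})$ the profile. Let $E_\varpi$ be the event that $\min_jr_j\ge0$ and the profile takes a given possible value $\varpi$. This event fixes $r_j$ for $j\in J$ and bounds $r_j$ from below for $j\notin J$, so it is a box. On $E_\varpi$, the variable $\T_1$ equals a linear combination $\T_\varpi$ of stack entries with nonrandom coefficients.

Let $h$ be bounded and Lipschitz. The variable $\T_\varpi$ is a sum of independent centered terms bounded by $C/\sqrt{y_0}$, and its variance is $1+O(1/y_0)$. Hence $\E h(\T_\varpi)\to\E h(Z)$ uniformly in $\varpi$. By Lemma \ref{lem:cov},
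\[
|\cov\{\I_{E_\varpi},h(\T_\varpi)\}|\le CC_\ell\sum_{j\in J}(W^2/y_{r_j})^{c_\ell}.
\]
The numbers $w_i^2/y_{r_i}$, $i\in J$, are within a factor $1/\delta$ of one another. So for each $(j,r)$, the number of profiles with $j\in J$ and $r_j=r$ is bounded in terms of $k$ and $\delta$. By \eqref{eq:geo}, the absolute covariances sum to $o(1)$ over all profiles. Since $\Pr(\min_jr_j\ge0)\ge1-\delta-o(1)$, we conclude from \eqref{eq:T01} that
\[
\limsup|\E h(\T_0)-\E h(Z)|\le C\sqrt\delta .
\]
As $\delta$ is arbitrary, $\T_0\stackrel{d}{\to}N(0,1)$.

\textit{Step 4: the Wald statistic.} Let $\widehat P$ be the matrix whose $j$th row is the average of $U_g^\top$ over the visits to $(x_j,a_j)$, and let $P$ be its population version. Both are stochastic matrices by A2, and $\hS=\mathrm{diag}(N_j/N)(I-\gamma\widehat P)$. We have $\mu^\top=u^\top(I-\gamma P)^{-1}$. Put $\widehat\mu^\top=u^\top(I-\gamma\widehat P)^{-1}$, and let $\widehat\omega_j$ be the average of $\widehat\varepsilon_g^{\,2}$ over the visits to $(x_j,a_j)$. Then
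\[
\widehat V-V(\pi;\G)=\sum_j\frac{\widehat\mu_j\omega_j^{1/2}}{\sqrt{N_j}}Z_j,\qquad
\frac{\widehat\sigma^2}N=\sum_j\frac{\widehat\mu_j^2\widehat\omega_j}{N_j}.
\]
By Hoeffding's inequality and a union bound, the average of a bounded function over the first $l$ entries of a stack is within $o_p(1)$ of its mean, uniformly in $l\ge y_0$. Hence $\widehat P-P$, $\widehat\beta_j-Q(\pi;x_j,a_j)$, $\widehat\mu-\mu$ and $\widehat\omega_j-\omega_j$ are all $o_p(1)$. Since $\mu_j,\omega_j\ge c_0^{-1}$ and $Z_j=O_p(1)$, it follows that $\T=\T_0+o_p(1)$. This proves the theorem.

\subsection{Proof of Lemma \ref{lem:cov}}
The indicator of a box is a signed sum of at most $2^k$ indicators of events $\bigcap_j\{\widetilde N_j<z_j\}$ with $0<z_j\le\infty$. It suffices to treat such an event $E$. Let counter $j$ record the number of Poisson points in $(0,\ell/z_j]$ revealed so far from stack $j$. Then $E$ is the event that every counter ends below $\ell$.

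Add the revealed points to the filtration. Refine it so that the first triple $S_g$ of each trajectory is revealed in a separate step. Let $F$ be the martingale of conditional probabilities of $E$. At each time, the unread stack entries are conditionally independent with their original laws. So the martingale of conditional expectations of $\Psi$ moves only when one of the first $2y_j$ entries of a stack $j\in J$ is read, and then by at most $y_j^{-1/2}$. By orthogonality of martingale increments,
\begin{equation}\label{eq:covvar}
|\cov(\I_E,\Psi)|\le\sum_{j\in J}y_j^{-1/2}\mathcal V_j,
\end{equation}
where $\mathcal V_j$ is the expected sum of $|\Delta F|$ over the steps that read those entries of stack $j$.

\textit{Case (a).} Suppose that trajectory $i$ has $t$ steps left, its current triple is $s$, and the counter vector is $v$. Then $F=f_i(t,s,v)$ for a nonrandom function $f_i$. The chain is homogeneous, later trajectories are independent of it, and further steps can only raise the counters. Hence $f_i(t,s,v)$ is nonincreasing in $t$, and $f_i(0,s,v)$ does not depend on $s$.

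Fix a triple $s$. Let $\sigma_l$ be the $l$th time at which a step is about to be taken from $s$. Let $\sigma_l'$ be the next time at which this happens again or the trajectory has ended. Sums over $l$ below run over the visits that occur. If no counter increases during $(\sigma_l,\sigma_l']$, the properties of $f_i$ give $F_{\sigma'_l}\ge F_{\sigma_l}$. If some counter has already reached $\ell$, then $F_{\sigma_l}=0$. Since the intervals are disjoint, $F_{\sigma_l'}<F_{\sigma_l}$ for at most $k\ell$ values of $l$. By optional stopping and Jensen's inequality,
\[
\E\sum_l|F_{\sigma_l+1}-F_{\sigma_l}|\le\E\sum_l|F_{\sigma_l'}-F_{\sigma_l}|=2\E\sum_l(F_{\sigma_l}-F_{\sigma'_l})_+\le2k\ell .
\]
The pair $(x_j,a_j)$ corresponds to $W$ triples, so $\mathcal V_j\le2k\ell W$. By \eqref{eq:covvar}, the lemma holds with $c_\ell=1/2$.

\textit{Case (b).} At each time, $F$ is a function of the counters truncated at $\ell$ and of the current triple, or of the memory alone between trajectories. So it takes at most $|\X|mW(\ell+1)^k$ values. Let $\theta$ be the exponent in Lemma \ref{lem:few} for a constant upper bound on this number. Apply the Cauchy--Schwarz inequality to the increments smaller than $\eta=y_j^{-1/2}$, and Lemma \ref{lem:few} to both the small and the large increments. This gives
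\[
\mathcal V_j\le(2y_j\cdot2\eta^\theta)^{1/2}+2\eta^{\theta-1}\le4y_j^{1/2-\theta/4}.
\]
By \eqref{eq:covvar}, the lemma holds with $c_\ell=\theta/4$.

\subsection{Proof of Theorem \ref{thm:clt}}
Fix $\theta\in\mathbb R$ and $R>0$, and write $[M]_t=N^{-1}\sum_{s\le t}\zeta_s^2$. As in \citet{mcleish1974}, consider the complex martingale
\[
\Pi_t=\prod_{s\le t}\big\{1+\mathrm i\theta N^{-1/2}\zeta_s\I([M]_{s-1}\le R)\big\},\qquad\Pi_0=1 .
\]
Its increments satisfy $|\Delta\Pi_t|\le|\theta|e^{\theta^2R/2}N^{-1/2}|\zeta_t|$. In particular, $\E|\Pi_N|^2$ is bounded.

\textit{Step 1: Laplace transforms as survival probabilities.} Fix $\lambda_0\ge0$ and $\lambda\in[0,\infty)^l$. Using independent uniform variables, kill the chain at step $t$ with probability $1-\exp\{-(\lambda_0\zeta_t^2+\lambda^\top D_t)/N\}$, and send it to an absorbing state. Add these variables to the filtration. By (i) and (ii), the killed chain is Markov, and its transition laws are bounded by measures of mass at most $\Gamma_N+1$. The same holds for its two-step transition laws. The conditional probability $F_t$ of surviving to time $N$ is a function of the state of the killed chain.

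Let $\|\cdot\|_{t-2}$ be the $L^{4/3}$ norm conditional on $\F_{t-2}$. By Jensen's inequality, $\|\Delta F_t\|_{t-2}\le2\|F_t-F_{t-2}\|_{t-2}$. Use H\"older's inequality and (iii), and then apply Lemma \ref{lem:cap} along the even times and along the odd times, starting from $0$ and $-1$ respectively. We obtain
\begin{align*}
\big|\E\{(\Pi_N-1)e^{-\lambda_0[M]-\lambda^\top D}\}\big|
&=\Big|\sum_t\E(\Delta\Pi_t\Delta F_t)\Big|
\le\frac{CB_N}{\sqrt N}\sum_t\E\|F_t-F_{t-2}\|_{t-2}\\
&\le C\big(\Gamma_NB_N^3/\sqrt N\big)^{1/3}\to0 .
\end{align*}
By the Stone--Weierstrass theorem, these exponentials span a dense subspace of the continuous functions on $[0,\infty]\times[0,1]^l$. Hence $\E\{(\Pi_N-1)\phi([M],D)\}\to0$ for every such function $\phi$.

\textit{Step 2: identifying the limit.} By (iii), $\E\max_t\zeta_t^4/N^2\le B_N^4/N\to0$. On $\{[M]\le R\}$, expanding the logarithm therefore gives $\Pi_N=\exp\{\mathrm i\theta M+\theta^2[M]/2+o_p(1)\}$, and there $|\Pi_N|\le e^{\theta^2R/2}$. Take $\phi(v,y)=e^{-\theta^2v/2}\phi_0(v,y)$, where $\phi_0$ is continuous and vanishes for $v\ge R$. Step 1 gives
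\[
\E\big[\phi_0([M],D)\{e^{\mathrm i\theta M}-e^{-\theta^2[M]/2}\}\big]\to0 .
\]
The vectors $(M,[M],D)$ are tight by (iii). Since $\theta$, $R$ and $\phi_0$ are arbitrary, under every subsequential limit the first coordinate given the other two is centered normal with variance equal to the second. The theorem follows.

\subsection{Proofs of Theorems \ref{thm:linear} and \ref{thm:sieve}}
For sieves we use the following facts \citep[Lemmas 1, 2 and 5]{shi2022}, together with the approximation bound in \citet[Section 2.2]{huang1998}. We have $\sup_x\|\Phi_L(x)\|\le C\sqrt L$, and the eigenvalues of $\int\Phi_L\Phi_L^\top dx$ lie in $[1/C,C]$. Each function in $\Lambda(p,c_1)$ is uniformly within $Cc_1L^{-p/d}$ of the span of $\Phi_L$. For every policy, $Q(\pi;\cdot,a)\in\Lambda(p,C)$ and $\|u\|\ge m^{-1/2}\|\int\Phi_Ld\G\|$. None of these facts involves the data collection.

Choose $\beta$ so that $\rho=\sup|Q(\pi;\cdot,\cdot)-\xi^\top\beta|\le CL^{-p/d}$. For Theorem \ref{thm:linear}, set $L=1$ and $\rho=0$. In both theorems the dimension of $\xi$ is at most $CL$, $L=o(\sqrt N)$, and $\sqrt N\rho(1+\|u\|^{-1})\to0$. Since the densities in A3 are bounded, we also have
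\begin{equation}\label{eq:basic}
\|\xi_g\|+\|U_g\|\le C\sqrt L,\qquad\|\E(\xi_g\xi_g^\top|\F_{g-1})\|+\|\E(U_gU_g^\top|\F_g)\|\le C .
\end{equation}
Put $e=u/\|u\|$, $M=N^{-1/2}\sum_g\xi_g\varepsilon_g$ and $\Omega=N^{-1}\sum_g\xi_g\xi_g^\top\varepsilon_g^2$. By \eqref{eq:basic}, $\E(w^\top M)^2\le C\|w\|^2$ for nonrandom $w$, so $\|M\|=O_p(\sqrt L)$. An average of $N$ martingale differences of Frobenius norm at most $CL$ is $O(L/\sqrt N)$ in mean square. Therefore
\begin{equation}\label{eq:gram}
\|\widehat G\|+\|\Omega\|+\Big\|\frac1N\sum_gU_gU_g^\top\Big\|\le C+\epsilon_N,\qquad\Omega\succeq c_0^{-1}\widehat G-\epsilon_NI,
\end{equation}
for a random $\epsilon_N\ge0$ with $\E\epsilon_N^2\to0$.

\textit{Step 1: the design is almost finite dimensional.} We show that
\begin{equation}\label{eq:decomp}
\|\hS-\bar\Sigma\|=o_p(L^{-1/2}),\qquad\bar\Sigma=\sum_{j\ge1}D^{(j)}K_j,\qquad\|K_j\|\le k_j .
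\end{equation}
Here the $K_j$ are nonrandom matrices, $(k_j)$ is a summable sequence not depending on $N$, and each $D^{(j)}$ is an average of $N$ variables in $[0,1]$ of the kind allowed in Theorem \ref{thm:clt}(i). For Theorem \ref{thm:linear}, take $\bar\Sigma=\hS$, and let the $D^{(j)}$ be the constant 1 and the affinely rescaled entries of $\hS$.

For Theorem \ref{thm:sieve}, let $R_g=\xi_g(\xi_g-\gamma U_g)^\top$ and $\bar\Sigma=N^{-1}\sum_g\E(R_g|\F_{g-1})$. The matrices $R_g-\E(R_g|\F_{g-1})$ are martingale differences along even $g$ and along odd $g$. By \eqref{eq:basic}, their norms and their row and column conditional variances are at most $CL$. The matrix Freedman inequality \citep[Corollary 1.3]{tropp2011} bounds the probability that either sum exceeds $x$ in norm by $CL\exp\{-x^2/(CNL+CLx)\}$. Hence $\|\hS-\bar\Sigma\|=O_p\{(L\log N/N)^{1/2}\}=o_p(L^{-1/2})$.

For a bounded function $f$ on $\X$, define
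\[
\mathcal K_r[f]=\int\sum_ab^{(r)}(a|x)\,\xi(x,a)\{\xi(x,a)-\gamma\bar U(x,a)\}^\top f(x)\,dx,
\]
where $\bar U(x,a)=\int U(x')q(x'|x,a)dx'$ has bounded norm. Then $\|\mathcal K_r[f]\|\le C\sup|f|$. By A4, $\E(R_g|\F_{g-1})=\mathcal K_{r_g}[f]$, where $f$ is $q(\cdot|X_{g-1},A_{g-1})$ or, at the start of a trajectory, the initial density.

Approximate $x\mapsto q(x'|x,a)$ by its Taylor polynomials on the dyadic cubes of side $2^{-l}$. The error is at most $C2^{-lp}$. On each cube, the difference between levels $l$ and $l-1$ is thus a polynomial whose coefficients, in the monomials rescaled to that cube, are at most $C2^{-lp}$. Level $l$ contributes $O(2^{ld})$ terms. Summing over levels,
\[
q(x'|x,a)=\sum_{j\ge1}\psi_j(x,a)f_j(x'),\qquad0\le\psi_j\le1,\qquad\sup|f_j|\le Cj^{-p/d}.
\]
The conditions on $L$ force $p>d$, so these bounds are summable. Now \eqref{eq:decomp} holds with the matrices $\mathcal K_r[\nu_0]$ and $\mathcal K_r[f_j]$, $r\le R$. The coefficient contributed by step $g\ge1$ is a function of $(g,S_{g-1})$. The coefficient contributed by step $0$ is nonrandom, and we assign it to time $N$.

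\textit{Step 2: reduction of the statistic.} Fix $\kappa>0$ and work on $\{\smin(\hS)\ge\kappa/2\}$. Put $\widehat v^\top=e^\top\hS^{-1}$. We have $Y_g-(\xi_g-\gamma U_g)^\top\beta=\varepsilon_g+\rho_g$ with $|\rho_g|\le2\rho$, and $\|N^{-1}\sum_g\xi_g\rho_g\|\le2\rho\|\widehat G\|^{1/2}$. It follows that
\[
\widehat\beta-\beta=N^{-1/2}\hS^{-1}M+O_p(\rho),\qquad\max_g|\widehat\varepsilon_g-\varepsilon_g|=O_p(L/\sqrt N)=o_p(1).
\]
Also $|u^\top\beta-V(\pi;\G)|\le\rho$. Hence
\begin{equation}\label{eq:red}
\frac{\sqrt N\{\widehat V-V(\pi;\G)\}}{\|u\|}=\widehat v^\top M+o_p(1),\qquad\frac{\widehat\sigma^2}{\|u\|^2}=\widehat v^\top\Omega\widehat v+o_p(1).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:gram}, $1=\widehat v^\top\hS e\le C(\widehat v^\top\widehat G\widehat v)^{1/2}$ wpa1. Using \eqref{eq:gram} again, there is a constant $c_2>0$ such that, wpa1,
\begin{equation}\label{eq:low}
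\widehat v^\top\Omega\widehat v\ge2c_2 .
\end{equation}

\textit{Step 3: freezing the design.} Let $\chi$ be a design weight with constant $\kappa$, and let $h$ be bounded and Lipschitz. Fix a small $\delta>0$; the constants below do not depend on it. Choose $l$ with $\sum_{j>l}k_j\le\delta$, and put $D=(D^{(1)},\dots,D^{(l)})$. Take a finite continuous partition of unity $\{\phi_i\}$ on $[0,1]^l$, with $\phi_i$ supported within sup-distance $\delta$ of a point $y_i$. Put $\Sigma_i=\sum_{j\le l}y_{i,j}K_j$. Let $\delta_j=\delta$ for $j\le l$ and $\delta_j=1$ for $j>l$. On $\{\phi_i(D)>0\}$,
\begin{equation}\label{eq:pert}
\bar\Sigma-\Sigma_i=\sum_j\Delta_jK_j,\qquad|\Delta_j|\le\delta_j,\qquad\sum_j\delta_jk_j\le C\delta .
\end{equation}
On this event $\chi(\hS)=\chi(\Sigma_i)+O(\delta)+o_p(1)$. Indices with $\smin(\Sigma_i)<\kappa$ have $\chi(\Sigma_i)=0$. Passing to a subsequence, we may assume that the set of the remaining indices does not depend on $N$. It suffices to show, for each of them, that
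\begin{equation}\label{eq:goal}
\big|\E[\phi_i(D)\{h(\T)-\E h(Z)\}]\big|\le C\delta\,\E\phi_i(D)+o(1).
\end{equation}

For nonrandom bounded $w$, Theorem \ref{thm:clt} applies to $\zeta_{g+1}=w^\top\xi_g\varepsilon_g$ and $D$. We can take $\Gamma_N=mW\Gamma$, including at the starts of trajectories, and $B_N^4=CL$ by \eqref{eq:basic}. Under A3, $\Gamma\le c$. So $\Gamma_NB_N^3=o(\sqrt N)$ in both theorems. By uniform integrability and \eqref{eq:gram}, it follows that
\begin{equation}\label{eq:lin}
\E\{\phi_i(D)|w^\top M|\}\le C\|w\|\,\E\phi_i(D)+o(1).
\end{equation}

Put $v_i^\top=e^\top\Sigma_i^{-1}$. On $\{\phi_i(D)>0\}$, for small $\delta$, we have $\smin(\hS)\ge\kappa/2$ wpa1 and $\|\widehat v-v_i\|\le C\delta+o_p(1)$. By \eqref{eq:decomp} and $\|M\|=O_p(\sqrt L)$, also $\widehat v^\top M=e^\top\bar\Sigma^{-1}M+o_p(1)$. Expanding $\bar\Sigma^{-1}$ in a Neumann series by means of \eqref{eq:pert} gives
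\[
|e^\top\bar\Sigma^{-1}M-v_i^\top M|\le B_i:=\sum_{s\ge1}\sum_{j_1,\dots,j_s}\delta_{j_1}\cdots\delta_{j_s}\big|v_i^\top K_{j_1}\Sigma_i^{-1}\cdots K_{j_s}\Sigma_i^{-1}M\big| .
\]
Each absolute value has the form $|w^\top M|$, with $w$ nonrandom and $\|w\|\le\kappa^{-s-1}k_{j_1}\cdots k_{j_s}$. The resulting bounds on the expected terms do not depend on $N$, and their sum is at most $C\delta$. So \eqref{eq:lin} and dominated convergence give $\E\{\phi_i(D)B_i\}\le C\delta\,\E\phi_i(D)+o(1)$.

On $\{\phi_i(D)>0\}$, we have $|\widehat v^\top\Omega\widehat v-v_i^\top\Omega v_i|\le C\delta+o_p(1)$. By \eqref{eq:low}, for small $\delta$,
\begin{equation}\label{eq:low2}
\Pr\{\phi_i(D)>0,\ v_i^\top\Omega v_i<c_2\}\to0 .
\end{equation}
Let $\T_i=v_i^\top M/\max(v_i^\top\Omega v_i,c_2)^{1/2}$. By \eqref{eq:red}, on $\{\phi_i(D)>0\}$,
\[
|h(\T)-h(\T_i)|\le C(B_i+\delta|v_i^\top M|)+o_p(1),
\]
where the last term can be taken bounded. Finally, Theorem \ref{thm:clt} and \eqref{eq:low2} give $\E\{\phi_i(D)h(\T_i)\}=\E\phi_i(D)\,\E h(Z)+o(1)$. Together with \eqref{eq:lin}, these bounds prove \eqref{eq:goal}.

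Multiply \eqref{eq:goal} by $\chi(\Sigma_i)$, sum over $i$ and let $\delta\downarrow0$. We obtain $\E[\chi(\hS)\{h(\T)-\E h(Z)\}]\to0$. Since $\chi\ge0$, squeezing an indicator between Lipschitz functions gives \eqref{eq:valid} for each $z$. Monotonicity in $z$ makes the convergence uniform.

\textit{Step 4: the last assertion of Theorem \ref{thm:sieve}.} Let $P^\pi f(x,a)=\int\sum_{a'}\pi(a'|x')f(x',a')q(x'|x,a)dx'$, and let $\|\cdot\|_2$ be the $L^2$ norm for Lebesgue measure times counting measure. Take a unit vector $v$ and put $f=\xi^\top v$. By A3, $P^\pi f(\cdot,a)\in\Lambda(p,C)$, so $P^\pi f$ is uniformly within $CL^{-p/d}$ of $\xi^\top v'$ for some $v'$. The matrix $N^{-1}\sum_g\xi_g\{U_g-\bar U(X_g,A_g)\}^\top$ is an average of martingale differences and is $O_p(L/\sqrt N)$. Hence
\[
\hS v=\widehat G(v-\gamma v')+o_p(1),\qquad\text{uniformly in }v .
\]
Put $f_0=f-\gamma P^\pi f$. Then $f=\sum_{s\ge0}\gamma^s(P^\pi)^sf_0$, and $\sup|(P^\pi)^sf_0|\le C\|f_0\|_2$ for $s\ge1$. Therefore
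\[
1\le C\|f\|_2\le C\|f_0\|_2\le C\|v-\gamma v'\|+CL^{-p/d}.
\]
Since $L\to\infty$, the norm $\|v-\gamma v'\|$ is bounded away from zero, and the assertion follows.

\subsection{Proof of Theorem \ref{thm:save}}
Let $\T_k=\{\widehat V_k-V(\widehat\pi_k;\G)\}/\mathrm{se}_k$. Theorem \ref{thm:sieve} holds along every admissible sequence of models. It therefore holds uniformly over such models, and can be applied given $\mathcal H_k$. Its last assertion gives $1/\smin(\hS_k)=O_p(1)$. For every design weight,
\[
\sup_z|\Pr(\T_k\le z|\mathcal H_k)-\Pr(Z\le z)|\le o(1)+\E\{1-\chi(\hS_k)|\mathcal H_k\}.
\]
Using the weights that led to \eqref{eq:uncond}, we see that the left side tends to zero in probability. The variables $\T_2,\dots,\T_{k-1}$ are $\mathcal H_k$-measurable. By successive conditioning, $(\T_2,\dots,\T_K)$ converges in law to a standard normal vector.

By \eqref{eq:red}, \eqref{eq:low} and the lower bound on $\|u\|$, we have $\|\int\Phi_Ld\G\|/\widehat\sigma_k=O_p(1)$. Hence $\{V(\widehat\pi_k;\G)-V(\pi^*;\G)\}/\mathrm{se}_k=o_p(1)$, and
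\[
\frac{\widetilde V-V(\pi^*;\G)}{\widetilde{\mathrm{se}}}=\frac1{\sqrt{K-1}}\sum_{k=2}^K\T_k+o_p(1)\stackrel{d}{\to}N(0,1).
\]

\subsection{Proof of Theorem \ref{thm:sharp}}
There are two actions, and every reward is an independent fair sign. The target policy always takes action 1, so $Q(\pi;\cdot,\cdot)=0$ and $\omega=1$. The single feature is $\xi(x,a)=\I(a=1)$.

Put $\eta=\epsilon/3$ and $w=\lfloor\eta\sqrt N\rfloor$. The behavior policy takes action 1 and records the sum of the rewards until this sum reaches $\pm w$. From then on the record is frozen, and the policy takes each action with probability $1/2$. The record has $2w+1\le\epsilon\sqrt N$ values for large $N$. For (a), the environment has one state and the record is the memory. For (b), the record is the state of the environment. The statistic $\T$ is the same in the two cases.

Let $N_1$ be the number of uses of action 1, and let $\bar Y$ be their mean reward. Then $\hS=(1-\gamma)N_1/N$ and $\T=\sqrt{N_1}\,\bar Y/(1-\bar Y^2)^{1/2}$. Let $B$ be a standard Brownian motion with exit time $\tau$ from $(-\eta,\eta)$. Put $\tau'=\min(\tau,1)$ and $\varrho=(1+\tau')/2$. Apply Donsker's theorem to the successive rewards of action 1, and the law of large numbers to the randomized actions. This gives
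\[
(N_1/N,\T)\stackrel{d}{\to}(\varrho,\T_\infty),\qquad\T_\infty=B(\varrho)/\sqrt\varrho .
\]
Since $\varrho\ge1/2$, the claims about $N_1$ and $\hS$ follow.

Let $\phi(t)=(1-t)_+/(1+t)$, so that $1/\varrho=1+\phi(\tau)$. By the strong Markov property and the identity $\E\{B(\tau')^2-\tau'\}=0$,
\[
\E\T_\infty^2=1+\E\frac{B(\tau')^2-\tau'}{\varrho}=1+\E[\{B(\tau')^2-\tau'\}\phi(\tau)]=1+\E\{(\eta^2-\tau)\phi(\tau)\}.
\]
As $\E\tau=\eta^2$, this equals $1-\cov\{\tau,\phi(\tau)\}$. The function $\phi$ is nonincreasing and $\phi(\tau)$ is not constant, so $\E\T_\infty^2>1$. Hence there is $z>0$ with $\Pr(|\T_\infty|>z)>\Pr(|Z|>z)$. Put $\alpha=\Pr(|Z|>z)$, so that $z=z_{\alpha/2}$. By the portmanteau theorem,
\[
\limsup_{N\to\infty}\Pr(|\T|\le z_{\alpha/2})\le\Pr(|\T_\infty|\le z)<1-\alpha .
\]

\end{document}
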